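\documentclass[12pt]{amsart}

\usepackage{amsmath, amsthm, amssymb, enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title[Sectional Curvature Without Concentration]{Positive Sectional Curvature Without Concentration for Hamiltonian Monte Carlo}
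\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holmes, Rubinstein-Salzedo and Seiler proposed to bound the error of Hamiltonian Monte Carlo (HMC) by comparing the Jacobi metric with a sphere, and to use its sectional curvature as a convergence diagnostic. We find sharp limits to this approach. Write the squared momentum as $\theta d$, so that $\theta\approx1$ is typical in dimension $d\ge3$. No smooth positive density on $\RR^d$ has everywhere nonnegative curvature at a level $\theta\le1/2$. For $1/2<\theta<3/2$, the best pointwise pinching that a density can have everywhere tends to $\theta-1/2$ as $d\to\infty$. In all large dimensions we construct unimodal targets that come within any fixed $\eps$ of both limits, with positive curvature at every point, in every plane and at every level $\theta\ge1/2+\eps$. On these targets HMC needs exponentially many steps, from a stationary start and for every integration time. If positivity is required only for $1/2+\eps\le\theta\le1/\eps$, then every sampler that learns the target through pointwise queries needs exponentially many of them in the worst case.
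\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

A Monte Carlo estimate is of little use without some idea of its error. Given a probability density $\pi=e^{-V}$ on $\RR^d$ and a Lipschitz function $f$, we run a Markov chain $q_0,q_1,\ldots$ with stationary distribution $\pi$ and estimate
\[
I=\int f\,d\pi\qquad\text{by}\qquad \widehat I=\frac1T\sum_{i=1}^Tf(q_i).
\]
We would like to choose $T$ by looking at quantities that can be computed from $V$.

Holmes, Rubinstein-Salzedo and Seiler \cite{HRS14,SRH14} suggested a geometric way to do this for Hamiltonian Monte Carlo. A trajectory of energy $h$ is a geodesic of the Jacobi metric, which is $2(h-V)$ times the Euclidean metric. For well-conditioned Gaussians, they showed that the sectional curvature of this metric, at a random point and in a random plane, is positive and nearly deterministic. They went on to compare the chain with a walk on a sphere, in order to estimate its coarse Ricci curvature and apply the concentration inequality of Joulin and Ollivier \cite{JO10}. For other targets, they proposed to measure the sectional curvature numerically and read off a running time.

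This raises three questions. Can the curvature be positive everywhere, and not just with high probability? How close to constant can it be? And if it is as positive and as nearly constant as possible, must $\widehat I$ be close to $I$?

\subsection{Main Contribution}
The curvature at a position $q$ depends on the momentum $p$ through $\theta=|p|^2/d$, which we call the \emph{level}. Under stationarity $\theta$ is close to $1$. The metric is \emph{$\delta$-pinched} at a point if its smallest sectional curvature there is at least $\delta$ times its largest. Throughout, $d\ge3$, and a \emph{target} is a smooth positive probability density on $\RR^d$.

Our first results limit the curvature of every target. It can be nonnegative everywhere only at levels $\theta>1/2$, and only if the tails are at least polynomially heavy (Proposition~\ref{prop:tails}). If $\delta>\theta-1/2$ and $d$ is large, no target is $\delta$-pinched everywhere at level $\theta$. If moreover $V$ has bounded Hessian and the Fisher information is of order $d$, then pinching fails on a set whose probability is bounded away from zero (Theorem~\ref{thm:pinch}). Multivariate $t$ distributions approach both limits. So at the typical level the best possible pinching is asymptotically $1/2$, and the Jacobi metric cannot have nearly constant positive curvature.

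Our main result, Theorem~\ref{thm:main}, answers the third question negatively. For each small $\eps>0$ and all large $d$, we construct a unimodal target whose curvature is positive at \emph{every} point, in \emph{every} plane and at \emph{every} level $\theta\ge1/2+\eps$. It is also $(\theta-1/2-\eps)$-pinched everywhere for $1/2+\eps\le\theta\le3/2$. Yet there are a $1$-Lipschitz function $f$ and a constant $c=c(\eps)>0$ such that HMC started from $\pi$ satisfies
\[
\PP\big(|\widehat I-I|\ge c\sqrt d\,\big)\ge1-Te^{-cd}.
\]
This holds for all integration times, and also for Metropolis-adjusted leapfrog integration. In these ranges of levels, then, a hypothesis on the sign and pinching of the curvature is either too weak to give a polynomial running time or within $\eps$ of being vacuous. The result is asymptotic, and our constant $c$ is very small.

Finally, we ask whether another algorithm could make use of positive curvature. If positivity is assumed on the bounded range $1/2+\eps\le\theta\le1/\eps$, with no pinching and no warm start, then every algorithm needs exponentially many evaluations of $V$ and its derivatives in the worst case (Theorem~\ref{thm:query}).

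\subsection{Background}
There are good reasons to expect positive curvature to help. Positive coarse Ricci curvature gives a spectral gap for reversible chains, as well as concentration \cite{Oll09,JO10}. Mangoubi and Smith \cite{MS16} proved that the geodesic walk on a fixed closed manifold with sectional curvature between two positive constants mixes in Wasserstein distance at a rate depending only on their ratio. For HMC itself, the bounds of \cite{MS17,CV19,BEZ18} use convexity of $V$, either everywhere or at large distances, and do not go through the Jacobi metric. Our results are consistent with all of these theorems, and with rapid mixing for Gaussians. The step that fails for general targets is the passage from sectional curvature to coarse Ricci curvature.

Several mechanisms for slow mixing are known. Mangoubi, Pillai and Smith \cite{MPS18} proved exponential lower bounds for HMC on Gaussian mixtures. Bandeira, Maillard, Nickl and Wang \cite{BMNW22} constructed unimodal posteriors with a free energy barrier in the radial variable, which traps chains with small steps from a cold start. The barrier in our main example is of the same kind. To show that HMC does not jump over it, we use the familiar observation that one step changes the energy by little; see \cite{CPS94} for Metropolis algorithms and \cite{Bet16} for HMC. Hiding mass in one of many disjoint balls is likewise a standard route to query lower bounds; see \cite{HZ25}. These works do not control the Jacobi curvature. Our contribution is to make the obstructions compatible with positive curvature and, for the barrier, with optimal pinching.

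On the geometric side, Robnik, De Luca, Silverstein and Seljak \cite{RDSS22} noted that a related conformal metric for the Gaussian has negative curvatures outside the typical set. We know of no earlier bound on the pinching of the Jacobi metric that holds for all targets.

In \S\ref{sec:hmc} we describe the chains and the bottleneck argument. In \S\ref{sec:curv} we recall the curvature formula, and in \S\ref{sec:limits} we prove the limits on curvature. The constructions are in \S\ref{sec:examples}.

\section{Hamiltonian Monte Carlo} \label{sec:hmc}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The Hamiltonian is $H(q,p)=V(q)+\frac12|p|^2$, and $\mu=\pi\otimes\mcN(0,\Id)$. As we are proving lower bounds, we use a broad definition of the algorithm.

\begin{defn} \label{def:hmc}
Let $\Psi$ be a Markov kernel on $\RR^{2d}$ that preserves $\mu$. Suppose that when $(q,p)\sim\mu$ and $(q',p')$ is drawn from $\Psi((q,p),\cdot)$, we have
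\begin{equation} \label{eq:energy}
\PP\big(|H(q',p')-H(q,p)|>z\big)\le2e^{-z}\qquad\text{for all }z>0.
\end{equation}
The associated \emph{HMC chain} moves from $q$ to $q'$ by drawing $p\sim\mcN(0,\Id)$ and applying $\Psi$.
\end{defn}

\begin{ex}
The exact Hamiltonian flow preserves both $\mu$ and $H$. So the definition covers every fixed or independently randomized integration time, as well as any rule for choosing a point on the trajectory that preserves $\mu$. It also covers the leapfrog method with a Metropolis correction, for any step size and number of steps. There, an increase of $H$ by more than $z$ is accepted with probability at most $e^{-z}$, and by reversibility a decrease by more than $z$ is as likely as an increase.
\end{ex}

The \emph{spectral gap} of a reversible chain is the infimum of $\frac12\EE(f(q_1)-f(q_0))^2/\Var_\pi f$ over nonconstant $f\in L^2(\pi)$, where $q_0\sim\pi$. The \emph{coarse Ricci curvature} of a kernel $P$ with respect to a distance $\dist$ is the largest $\kappa$ such that $W_1(P_x,P_y)\le(1-\kappa)\dist(x,y)$ for all $x,y$. Here $W_1$ is the corresponding Wasserstein distance. We call a distance \emph{admissible} if it induces the usual topology and is integrable under $\pi\otimes\pi$.

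\begin{lem} \label{lem:bottle}
Let $\RR^d=\Omega_-\cup\Omega_0\cup\Omega_+$ be a measurable partition with
\[
\pi(\Omega_-)=\pi(\Omega_+),\qquad\pi(\Omega_0)\le\frac13,\qquad\inf_{\Omega_+}V-\sup_{\Omega_-}V\ge\frac d4,
\]
and put $\Phi=2\pi(\Omega_0)+6e^{-d/100}$. For any HMC chain with $q_0\sim\pi$ and any $T\ge1$, with probability at least $1-T\Phi$ the points $q_0,\ldots,q_T$ lie all in $\Omega_-$ or all in $\Omega_+$. If the chain is reversible, then its spectral gap is at most $3\Phi$, and so is its coarse Ricci curvature for every admissible distance.
\end{lem}

\begin{proof}
In a stationary step, both $p$ and $p'$ are standard Gaussian. By \cite[Lemma 1]{LM00},
\begin{equation} \label{eq:chi}
\PP\big(\big||p|^2-d\big|\ge2\sqrt{dz}+2z\big)\le2e^{-z}.
\end{equation}
Take $z=d/100$ here and in (\ref{eq:energy}). Outside an event of probability $6e^{-d/100}$, we get $|V(q')-V(q)|\le0.23\,d$, which rules out a move between $\Omega_-$ and $\Omega_+$. The probability that $q$ or $q'$ lies in $\Omega_0$ is at most $2\pi(\Omega_0)$. A union bound over the steps gives the first claim.

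The indicator of $\Omega_-$ has variance at least $2/9$ and Dirichlet form at most $\Phi/2$, which bounds the gap.

It remains to recall why $\kappa$ is at most the gap; compare \cite[Proposition 30]{Oll09}. We may assume $\kappa>0$. Let $f$ be bounded and Lipschitz for $\dist$, with mean zero. Then $P^{2n}f$ has mean zero and Lipschitz constant $O((1-\kappa)^{2n})$, so $\langle f,P^{2n}f\rangle_\pi=O((1-\kappa)^{2n})$. By the spectral theorem, the spectral measure of $f$ is supported in $[-(1-\kappa),1-\kappa]$. Such $f$ are dense among the mean zero functions in $L^2(\pi)$, so the gap is at least $\kappa$.
\end{proof}

\section{Curvature} \label{sec:curv}

Let $E\subset\RR^d$ be a two-dimensional subspace. We write $v^E$ and $v^\perp$ for the projections of a vector $v$ onto $E$ and its orthogonal complement. For a symmetric matrix $B$, we write $\Tr_EB=u\tp Bu+v\tp Bv$, where $u,v$ is any orthonormal basis of $E$.

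Let $\Sec_\theta(q,E)$ be the sectional curvature at $q$, in the plane $E$, of the Jacobi metric with energy $h=V(q)+\theta d/2$. This is the curvature seen by a particle at $q$ with $|p|^2=\theta d$. The formula of Pin \cite{Pin75}, which is equation (5.1) of \cite{HRS14}, reads
\begin{equation} \label{eq:sec}
(\theta d)^2\Sec_\theta(q,E)=\Tr_E\nabla^2V+\frac{2|\nabla V^E|^2-|\nabla V^\perp|^2}{\theta d}.
\end{equation}

\begin{defn}
For $0\le\delta<1$, the target is \emph{$\delta$-pinched at $q$ at level $\theta$} if
\[
\min_E\Sec_\theta(q,E)\ge\delta\max_E\Sec_\theta(q,E).
\]
Since $\delta<1$, this forces all the curvatures at $q$ at level $\theta$ to be nonnegative.
\end{defn}

Our examples have the form $V(q)=d\,U(x)+\text{const}$ with $x=q/\sqrt d$. Putting $\tau=1/\theta$, the right side of (\ref{eq:sec}) becomes
\begin{equation} \label{eq:S}
S_\tau[U]=\Tr_E\nabla^2U+\tau\big(2|\nabla U^E|^2-|\nabla U^\perp|^2\big).
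\end{equation}
This expression is affine in $\tau$, and it makes sense at $\tau=0$.

Suppose $\varphi$ depends only on $s=\log|x|$. We use a dot for $d/ds$ and call $m=\dot\varphi$ the \emph{slope} of $\varphi$. The Hessian of $\varphi$ has eigenvalue $(\dot m-m)/|x|^2$ in the direction of $x$, and $m/|x|^2$ in the orthogonal directions. Hence, with $\xi=|x^E|^2/|x|^2\in[0,1]$,
\begin{equation} \label{eq:radial}
\nabla\varphi=\frac{mx}{|x|^2},\qquad\Tr_E\nabla^2\varphi=\frac{2m(1-\xi)+\dot m\,\xi}{|x|^2}.
\end{equation}

\begin{ex} \label{ex:gauss}
For the standard Gaussian, $U=|x|^2/2$ and $S_\tau[U]=2+\tau|x|^2(3\xi-1)$. At the typical values $|x|=\tau=1$, this gives $d^2\Sec=1+3\xi$. A uniformly random plane has $\EE\xi=2/d$, so its curvature is close to $d^{-2}$, as found in \cite{HRS14}. But a plane containing $q$ has curvature $4d^{-2}$. At typical points the Gaussian is therefore only $1/4$-pinched.
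\end{ex}

\section{Limits on Curvature} \label{sec:limits}

\subsection{Positive Curvature}
At a point where $\nabla V\ne0$, formula (\ref{eq:sec}) gives negative values for small $\theta$. Integrability of $\pi$ turns this into a universal threshold.

\begin{prop} \label{prop:tails}
Fix $\theta>0$, and suppose that $\Sec_\theta(q,E)\ge0$ for all $q$ and $E$. Then there is $c>0$ such that $\pi(q)\ge c|q|^{-2\theta d}$ for $|q|\ge1$. In particular, $\theta>1/2$.
\end{prop}

\begin{proof}
The function $M(\rho)=\max_{|q|=\rho}V(q)$ is locally Lipschitz. Let $\rho>0$ be a point where it is differentiable, and let $q$ attain the maximum. Then $\nabla V(q)=gq/\rho$ for some $g\in\RR$, and $u\tp\nabla^2V(q)u\le g/\rho$ for all unit vectors $u\perp q$. Since $M(\rho')\ge V(\rho'q/\rho)$ with equality at $\rho'=\rho$, we have $g=M'(\rho)$.

As $d\ge3$, there is a plane orthogonal to $q$. For this plane, (\ref{eq:sec}) gives $0\le2g/\rho-g^2/(\theta d)$, so $M'(\rho)\le2\theta d/\rho$. Integrating, $M(\rho)\le M(1)+2\theta d\log\rho$ for $\rho\ge1$. Finally, $|q|^{-2\theta d}$ is integrable at infinity only if $\theta>1/2$.
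\end{proof}

\subsection{Pinching}
To limit the pinching we use the integrated Bochner formula, familiar from the theory of Bakry and \'Emery \cite{BE85}, applied to $V$ itself. Put
\begin{align*}
X&=(\Delta V-|\nabla V|^2)\nabla V-(\nabla^2V)\nabla V,\\
Q&=(\Delta V-|\nabla V|^2)^2-\|\nabla^2V\|_F^2-\nabla V\tp(\nabla^2V)\nabla V.
\end{align*}
On differentiating, the third derivatives cancel, and we find
\begin{equation} \label{eq:bochner}
\Div(e^{-V}X)=e^{-V}Q.
\end{equation}
So $Q$ has mean zero if there is no contribution from infinity. The next lemma shows that too much pinching makes $Q$ positive.

\begin{lem} \label{lem:algebra}
Let $0<\delta<1$ and $0<\theta_0<\delta+1/2$. There are positive constants $c_1,C,d_0$, depending only on $\delta$ and $\theta_0$, with the following property. Suppose that $d\ge d_0$ and that the target is $\delta$-pinched at $q$ at some level $\theta\le\theta_0$. Then at $q$, with $\lambda=\Delta V/d$,
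\[
\|\nabla^2V\|+\frac{|\nabla V|^2}d\le C\lambda\qquad\text{and}\qquad Q\ge c_1d\lambda^2.
\]
\end{lem}

\begin{proof}
Write $B=\nabla^2V$, $a=|\nabla V|^2/d$ and $z=a/\theta$, and choose a unit vector $n$ with $\nabla V=|\nabla V|n$. Then
\begin{equation} \label{eq:Q}
\frac Qd=d(\lambda-a)^2-\frac{\|B\|_F^2}d-a\,n\tp Bn.
\end{equation}
The right side of (\ref{eq:sec}) equals $\Tr_EA$, where
\[
A=B+3z\,nn\tp-\frac z2\Id.
\]
Let $\alpha_1\le\cdots\le\alpha_d$ be the eigenvalues of $A$. Their mean is $\bar\alpha=\lambda-(\frac12-\frac3d)z$. Put $k=(\alpha_1+\alpha_2)/2$ and $\gamma=2/\delta-1$.

Pinching says that $2k\ge\delta(\alpha_{d-1}+\alpha_d)$ and $k\ge0$. Since $\alpha_{d-1}\ge\alpha_2\ge k$, we get
\begin{equation} \label{eq:eigen}
k\le\alpha_i\le\gamma k\quad(i\ge2),\qquad|\alpha_1|\le\gamma k.
\end{equation}
For $d\ge12$ it follows that $0\le k\le\bar\alpha\le\lambda$ and $z\le4\lambda$. Hence $a\le4\theta_0\lambda$ and $\|B\|\le\|A\|+\frac52z\le(\gamma+10)\lambda$, which is the first claim.

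If $\lambda=0$, then $Q=0$. Otherwise, by homogeneity in $(B,a,z)$, we may assume that $\lambda=1$. Then $a,z,\|A\|,\|B\|$ are all $O(1)$, with implied constants depending only on $\delta$ and $\theta_0$. From $B-\Id=(A-\bar\alpha\Id)-3z(nn\tp-\Id/d)$ we obtain
\[
\frac{\|B\|_F^2}d=1+\frac{\|B-\Id\|_F^2}d=1+\frac1d\sum_i(\alpha_i-\bar\alpha)^2+O(1/d).
\]
We bound this variance as in the Bhatia--Davis inequality \cite{BD00}:
\begin{align*}
\frac1d\sum_i(\alpha_i-\bar\alpha)^2&=(\gamma k-\bar\alpha)(\bar\alpha-k)-\frac1d\sum_i(\gamma k-\alpha_i)(\alpha_i-k)\\
&\le\gamma(\bar\alpha-k)+O(1/d).
\end{align*}
Here we used $0\le k\le\bar\alpha\le1$, and the fact that by (\ref{eq:eigen}) only the term $i=1$ of the last sum can be negative. Next, $n\tp Bn=n\tp An-\frac52z$, so
\[
a\,n\tp Bn\le\gamma k-\tfrac52z+O(|a-1|).
\]
Substituting these bounds into (\ref{eq:Q}), the terms in $k$ cancel:
\[
\frac Qd\ge d(a-1)^2-1-\gamma\bar\alpha+\tfrac52z-O(|a-1|+1/d).
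\]
Now $\bar\alpha=1-z/2+O(1/d)$ and $z\ge a/\theta_0\ge1/\theta_0-O(|a-1|)$. Therefore
\begin{align*}
\frac Qd&\ge\Big(2+\frac1\delta\Big)\frac1{\theta_0}-\frac2\delta+d(a-1)^2-O(|a-1|+1/d)\\
&\ge\frac2{\delta\theta_0}\Big(\delta+\frac12-\theta_0\Big)-O(1/d).
\end{align*}
The first term is a positive constant, which proves the lemma for large $d$.
\end{proof}

\begin{thm} \label{thm:pinch}
Let $0<\delta<1$ and $0<\theta_0<\delta+1/2$. There are positive constants $c,d_0$, depending only on $\delta$ and $\theta_0$, such that the following holds for every target in dimension $d\ge d_0$. Let $\mcP$ be the set of points at which the target is $\delta$-pinched at some level $\theta\le\theta_0$.
\begin{enumerate}[(a)]
\item $\mcP\ne\RR^d$.
\item If $\|\nabla^2V\|\le L$ everywhere, then
\[
\pi(\RR^d\setminus\mcP)\ge c\left(\frac{\EE_\pi|\nabla V|^2}{Ld}\right)^2.
\]
\end{enumerate}
\end{thm}

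\begin{proof}
For $j\ge1$, let $\chi_j:\RR^d\to[0,1]$ be smooth and compactly supported, with $\chi_j=1$ on the ball of radius $j$ and $|\nabla\chi_j|\le1/j$.

(a) Suppose $\mcP=\RR^d$. By Lemma~\ref{lem:algebra}, $\lambda\ge0$ and $|X|\le C_d\lambda^{3/2}$ everywhere, where $C_d$ may depend on $d$. Let $J=\int\chi_j^4\lambda^2\,d\pi$. By (\ref{eq:bochner}) and H\"older's inequality,
\[
c_1dJ\le\int\chi_j^4Q\,d\pi=-4\int\chi_j^3\,\nabla\chi_j\cdot X\,d\pi\le\frac{4C_d}jJ^{3/4}.
\]
Letting $j\to\infty$ gives $\lambda\equiv0$. The lemma then gives $\nabla V\equiv0$, which is impossible for a probability density.

(b) We first check integrability. Integrating by parts, $J'=\int\chi_j^4|\nabla V|^4\,d\pi$ satisfies
\[
J'=\int\Div\big(\chi_j^4|\nabla V|^2\nabla V\big)\,d\pi\le(d+2)L(J')^{1/2}+4(J')^{3/4}.
\]
So $J'$ is bounded uniformly in $j$, and $\EE_\pi|\nabla V|^4<\infty$. Thus $X$ and $Q$ are integrable. Integrating (\ref{eq:bochner}) against $\chi_j$ and letting $j\to\infty$ gives $\EE_\pi Q=0$. In the same way, $\EE_\pi\Delta V=\EE_\pi|\nabla V|^2$.

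At every point $|\lambda|\le L$ and $a\le L+|\lambda-a|$, so (\ref{eq:Q}) gives
\[
Q/d\ge d(\lambda-a)^2-L|\lambda-a|-2L^2\ge-3L^2.
\]
Using this bound off $\mcP$ and Lemma~\ref{lem:algebra} on $\mcP$, we find
\[
0=\frac{\EE_\pi Q}d\ge c_1\EE_\pi\lambda^2-(c_1+3)L^2\,\pi(\RR^d\setminus\mcP).
\]
Since $\EE_\pi\lambda^2\ge(\EE_\pi\lambda)^2=(\EE_\pi|\nabla V|^2/d)^2$, the result follows.
\end{proof}

For instance, suppose the eigenvalues of $\nabla^2V$ lie in $[1/L,L]$, and fix $\delta>1/2$. We may take $\theta_0>1$, and $\EE_\pi|\nabla V|^2\ge d/L$. So for large $d$, the Jacobi metric at a random $(q,p)\sim\mu$ fails to be $\delta$-pinched with probability at least a constant times $L^{-4}$.

\begin{rem}
A uniformly random plane satisfies $\EE|v^E|^2=2|v|^2/d$. Together with $\EE_\pi\Delta V=\EE_\pi|\nabla V|^2$, this gives
\[
d^2\,\EE\Sec_1(q,E)=\Big(1+\frac6d\Big)\frac{\EE_\pi|\nabla V|^2}d
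\]
for every target with bounded Hessian. The mean curvature at level $1$ is thus a multiple of the Fisher information, and it is positive however the chain behaves. For this reason our examples control the minimum over all planes.
\end{rem}

\section{Examples} \label{sec:examples}

We first show that the multivariate $t$ distribution approaches the limits of \S\ref{sec:limits}. We then perturb it in two ways: by a small tilt, which creates a barrier, and by a hidden mode. Throughout, $x=q/\sqrt d$ and $\pi\propto e^{-dU}$.

\subsection{Multivariate $t$ Distribution}
For $\sigma>0$, put
\[
w=\sigma^2+|x|^2,\qquad U_\sigma=\tfrac12\log w.
\]
Then $\nabla U_\sigma=x/w$ and $\nabla^2U_\sigma=\Id/w-2xx\tp/w^2$, so $|\nabla U_\sigma|\le w^{-1/2}$ and $\|\nabla^2U_\sigma\|\le1/w$. The function $e^{-dU_\sigma}$ just fails to be integrable, and we study its perturbations.

\begin{lem} \label{lem:perturb}
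Let $0<\eps\le1/4$ and $U=U_\sigma+R$. Suppose that at a point $x$,
\[
|\nabla R|\le\frac{\eps}{28\sqrt w},\qquad\|\nabla^2R\|\le\frac\eps{28w}.
\]
Then at $x$ the Hessian of $e^{2U}$ is positive definite, and for $1/2+\eps\le\theta\le3/2$,
\[
\min_ES_{1/\theta}[U]\ge\frac\eps w,\qquad\min_ES_{1/\theta}[U]\ge\Big(\theta-\frac12-\eps\Big)\max_ES_{1/\theta}[U].
\]
\end{lem}

\begin{proof}
Put $\eps'=\eps/28$. Since $\nabla^2U_\sigma+2\nabla U_\sigma\nabla U_\sigma\tp=\Id/w$, the matrix $\nabla^2U+2\nabla U\nabla U\tp$ is at least $(1-5\eps')\Id/w$. This proves the first claim.

Let $u=|x|^2/w\in[0,1)$ and $\tau=1/\theta\in[2/3,2)$. From (\ref{eq:S}),
\[
wS_\tau[U_\sigma]=2-\tau u+(3\tau-2)u\xi.
\]
The minimum and maximum over $E$ are $k_-=2-\tau u\ge2\eps$ and $k_+=2+(2\tau-2)u\ge4/3$. They satisfy
\[
k_--(\theta-\tfrac12)k_+=(3-2\theta)(1-u)\ge0.
\]
The quadratic form $v\mapsto2|v^E|^2-|v^\perp|^2$ has norm $2$. Hence replacing $U_\sigma$ by $U$ changes $wS_\tau$ by at most $2\eps'+2\tau(2\eps'+\eps'^2)\le14\eps'=\eps/2$. The new minimum and maximum $k'_\pm$ therefore satisfy $k'_-\ge\eps$, $k'_+\ge1$ and
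\[
k'_-\ge(\theta-\tfrac12)k'_+-\eps\ge(\theta-\tfrac12-\eps)k'_+.\qedhere
\]
\end{proof}

The $t$ distribution with $\nu d$ degrees of freedom has $U=(1+\nu)U_\sigma$. If $0<\nu\le\eps/28$, the lemma applies at every point. So the threshold $1/2$ in Proposition~\ref{prop:tails} and the threshold $\delta+1/2$ in Theorem~\ref{thm:pinch} are both sharp.

\subsection{Tilted $t$ Distribution} \label{sec:tilt}
We want a target under which $\log|x|$ has two well-separated peaks. A radial potential cannot achieve this with positive curvature at all high levels. Indeed, letting $\tau\to0$ gives $S_0[U]\ge0$, so $\dot m\ge0$ by (\ref{eq:radial}), and then $\log|x|$ has a log-concave density.

We get around this by adding a linear function. It leaves $S_0$ unchanged, but after averaging over directions it adds a convex term to the log-density of $\log|x|$. We then cut the linear function off, and pay for the cutoff with a radial term.

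Given small $\nu,r>0$ and $b\in[0,16]$, put
\[
\eta=\nu r^4,\qquad\sigma^2=2\eta r^2,\qquad\beta=\sqrt{6\nu}\,r,
\]
and define
\begin{equation} \label{eq:U}
U(x)=\frac{1+b\eta}2\log(\sigma^2+|x|^2)+\frac\nu4\log(1+|x|^4)+\beta x_1e^{-|x|^4}.
\end{equation}
We choose $\nu$ first and then $r$, both independently of $d$. The parameter $b$ will balance the two peaks. We write $\rho=|x|$.

\begin{lem} \label{lem:curv}
Let $0<\eps\le1/4$. There is $\nu\in(0,1)$ such that, for all sufficiently small $r$, all $b\in[0,16]$ and all $d$, the potential (\ref{eq:U}) satisfies the hypotheses of Lemma~\ref{lem:perturb} everywhere, with a factor of $2$ to spare. Moreover, for all $x$, all $E$ and all $\theta\ge1/2+\eps$,
\[
S_{1/\theta}[U]\ge\frac{\min(2\sigma^2,\eps)}{(1+|x|^2)^2}.
\]
\end{lem}

\begin{proof}
Let $\varphi=\frac14\log(1+\rho^4)$ and $\psi=x_1e^{-\rho^4}$. The slope of $\varphi$ is $m=\rho^4/(1+\rho^4)$, with $\dot m=4\rho^4/(1+\rho^4)^2$. Thus
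\[
|\nabla\varphi|=\frac{\rho^3}{1+\rho^4},\qquad\|\nabla^2\varphi\|\le\frac{3\rho^2}{1+\rho^4},\qquad\Tr_E\nabla^2\varphi\ge\frac{2\rho^2}{(1+\rho^4)^2}.
\]
Direct differentiation gives, for an absolute constant $C_1\ge1$,
\[
|\nabla\psi|\le(1+4\rho^4)e^{-\rho^4},\qquad\|\nabla^2\psi\|\le(20\rho^3+16\rho^7)e^{-\rho^4}\le\frac{C_1\rho^2}{(1+\rho^4)^2}.
\]
For any fixed $\nu$ and small $r$, we have $\sigma\le1$, $16\eta\le\nu$ and $C_1\beta\le\nu$. Then $w\le1+\rho^2$, and $R=b\eta U_\sigma+\nu\varphi+\beta\psi$ satisfies $|\nabla R|\le C_0\nu/\sqrt w$ and $\|\nabla^2R\|\le C_0\nu/w$ for an absolute constant $C_0\ge1$. We take $\nu=\eps/(56C_0)$.

Since $C_1\beta\le\nu$, we also have $\Tr_E\nabla^2(\nu\varphi+\beta\psi)\ge0$. Therefore
\[
S_0[U]\ge\Tr_E\nabla^2U_\sigma=\frac2w-\frac{2|x^E|^2}{w^2}\ge\frac{2\sigma^2}{w^2}.
\]
At $\tau_1=1/(1/2+\eps)$, Lemma~\ref{lem:perturb} gives $S_{\tau_1}[U]\ge\eps/w$. As $S_\tau$ is affine in $\tau$, it is at least the smaller of these two bounds on all of $[0,\tau_1]$.
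\end{proof}

To average over directions, we need a standard estimate on ratios of Bessel functions. We include the short proof.

\begin{lem} \label{lem:sphere}
Let $\omega$ be uniform on the unit sphere of $\RR^d$, and let $\Lambda(y)=\frac1d\log\EE e^{dy\omega_1}$. Then $y/(1+y^2)\le\Lambda'(y)\le y$ for $y\ge0$.
\end{lem}

\begin{proof}
The moments of $\omega_1$ give
\[
M_d(z):=\EE e^{z\omega_1}=\sum_{j\ge0}\frac{(z^2/2)^j}{j!\,d(d+2)\cdots(d+2j-2)}.
\]
Comparing coefficients, we see that $M_d$ decreases with $d$, and that
\[
M_d'=\frac zdM_{d+2},\qquad M_d=M_{d+2}+\frac{z^2}{d(d+2)}M_{d+4}.
\]
At $z=dy$, this yields $\Lambda'(y)=yM_{d+2}/M_d$ and $M_{d+2}\le M_d\le(1+y^2)M_{d+2}$.
\end{proof}

We divide space into a ball, a shell and an exterior:
\[
\Omega_-=\{|x|^2<r^2\},\qquad\Omega_0=\{r^2\le|x|^2\le2r^2\},\qquad\Omega_+=\{|x|^2>2r^2\}.
\]

\begin{lem} \label{lem:barrier}
Fix $\nu\in(0,1)$, and let $r$ be sufficiently small. Then $e^{-dU}$ is integrable, and for all $b\in[0,16]$, all $d$ and all $\ell\ge1$,
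\[
\pi(\Omega_0)\le e^{-\eta d/5},\qquad\pi(|x|\ge\ell)\le\ell^{-\nu d/4}.
\]
For every sufficiently large $d$, there is $b\in[0,16]$ with $\pi(\Omega_-)=\pi(\Omega_+)$.
\end{lem}

\begin{proof}
Let $\overline U$ be the sum of the two radial terms in (\ref{eq:U}). By polar coordinates, $s=\log\rho$ has a density $g(s)$ proportional to $e^{-dG(s)}$, where
\[
G=\overline U-s-\Lambda(y),\qquad y=\beta\rho e^{-\rho^4}.
\]
Put $t=\rho^2/r^2$, so that $\Omega_0=\{1\le t\le2\}$ and $y^2=6\eta te^{-2\rho^4}$. Differentiating in $s$,
\begin{equation} \label{eq:Gdot}
\frac{\dot G}\eta=\frac{bt-2}{t+2\eta}+\frac{t^2}{1+\rho^4}-6tZ,\qquad Z=e^{-2\rho^4}(1-4\rho^4)\frac{\Lambda'(y)}y.
\end{equation}
By Lemma~\ref{lem:sphere}, $Z\le1$ always, and $Z\le0$ when $\rho^4\ge1/4$. Also $Z\to1$ as $r\to0$, uniformly in $d$ and in $0<t\le4$.

\emph{The tail.} For $\rho\ge1$ and small $r$, (\ref{eq:Gdot}) gives $\dot G\ge-\sigma^2+\nu/2\ge\nu/4$. This proves integrability. It also gives $g(s+\log\ell)\le\ell^{-\nu d/4}g(s)$ for $s\ge0$, and we integrate to get the tail bound.

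\emph{The barrier.} As $r\to0$, uniformly in $d$, in $b$ and in $1/2\le t\le4$,
\[
\frac{\dot G}\eta\longrightarrow b-\frac2t+t^2-6t=\frac d{ds}F(t),\qquad F(t)=\frac b2\log t+\frac1t+\frac{t^2}4-3t.
\]
The second difference
\[
F(t)-\frac{F(t/2)+F(2t)}2=-\frac{9t^2}{32}+\frac{3t}4-\frac1{4t}
\]
does not depend on $b$. It is concave, and equals $7/32$ at $t=1$ and $1/4$ at $t=2$. So it is at least $7/32>1/5$ on $[1,2]$. Doubling $t$ shifts $s$ by $s_*=\frac12\log2$. Hence, for small $r$ and $1\le t\le2$,
\[
g(s)\le e^{-\eta d/5}\sqrt{g(s-s_*)g(s+s_*)}\le e^{-\eta d/5}\,\frac{g(s-s_*)+g(s+s_*)}2.
\]
Integrating gives $\pi(\Omega_0)\le e^{-\eta d/5}$.

\emph{The balance.} First let $b=0$ and $t\le2$. For small $r$ we have $Z\ge1/2$, so
\[
\dot G/\eta\le-\frac1{1+\eta}+t^2-3t\le-\frac12.
\]
Comparing $g(s)$ with $g(s+s_*)$ gives $\pi(\Omega_-)\le e^{-\eta ds_*/2}$.

Now let $b=16$ and $t\ge1$. For small $r$, the first term in (\ref{eq:Gdot}) is at least $14/(1+2\eta)\ge13$. The sum of the other two is nonnegative if $\rho^4\ge1/4$, and otherwise it is at least $\frac45t^2-6t\ge-\frac{45}4$. So $\dot G\ge\eta$, and comparing $g(s)$ with $g(s-s_*)$ gives $\pi(\Omega_+)\le e^{-\eta ds_*}$.

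For large $d$, the difference $\pi(\Omega_+)-\pi(\Omega_-)$ is therefore positive at $b=0$ and negative at $b=16$. It is continuous in $b$ by dominated convergence, so it vanishes for some $b$.
\end{proof}

We can now prove our main result.

\begin{thm} \label{thm:main}
For every $\eps\in(0,1/4]$ there are positive constants $c,C,d_0$ such that, for each $d\ge d_0$, there is a target $\pi=e^{-V}$ on $\RR^d$ with the following properties.
\begin{enumerate}[(i)]
\item The function $\pi^{-2/d}$ is strictly convex, so $\pi$ has a single mode and convex superlevel sets. Also $\|\nabla^2V\|\le C$ and $\pi(|q|\ge2\sqrt d)\le e^{-cd}$.
\item For every point $q$, every plane $E$ and every level $\theta\ge1/2+\eps$,
\[
\Sec_\theta(q,E)\ge\frac c{(\theta d)^2(1+|q|^2/d)^2}.
\]
\item For $1/2+\eps\le\theta\le3/2$, the target is $(\theta-1/2-\eps)$-pinched at every point at level $\theta$.
\item There is a bounded function $f$, $1$-Lipschitz for the Euclidean distance, such that every HMC chain with $q_0\sim\pi$ satisfies, for all $T\ge1$,
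\[
\PP\big(|\widehat I-I|\ge c\sqrt d\,\big)\ge1-Te^{-cd}.
\]
\item Every reversible HMC chain has spectral gap at most $e^{-cd}$, and coarse Ricci curvature at most $e^{-cd}$ for every admissible distance.
\end{enumerate}
\end{thm}

\begin{proof}
We take the potential (\ref{eq:U}), with $\nu$ from Lemma~\ref{lem:curv}, $r$ small, and $b$ from Lemma~\ref{lem:barrier}. We have $\nabla^2V=\nabla^2U$ and $\|\nabla^2U\|\le2/\sigma^2$. The rest of (i), and also (ii) and (iii), follow from Lemmas~\ref{lem:perturb}, \ref{lem:curv} and \ref{lem:barrier}.

The radial part $\overline U$ is increasing in $\rho$, and the last term of (\ref{eq:U}) is at most $\beta$ in absolute value. Hence
\[
\inf_{\Omega_+}U-\sup_{\Omega_-}U\ge\frac12\log\frac{2+2\eta}{1+2\eta}-2\beta.
\]
As $r\to0$, the right side tends to $\frac12\log2>\frac14$. So for small $r$ and large $d$, Lemma~\ref{lem:bottle} applies with $\Phi\le2e^{-\eta d/5}+6e^{-d/100}$. This proves (v).

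For (iv), let $f(q)=\min(\max(|q|,r\sqrt d),r\sqrt{2d})$. It takes its minimum on all of $\Omega_-$ and its maximum on all of $\Omega_+$, and each of these sets has probability at least $1/3$. So $I$ is at distance at least $(\sqrt2-1)r\sqrt d/3$ from both extreme values. With probability at least $1-T\Phi$, the estimate $\widehat I$ equals one of them.
\end{proof}

By (i), (ii) and (\ref{eq:chi}), a random $(q,p)\sim\mu$ has $d^2\min_E\Sec$ bounded below by a positive constant, outside an event of exponentially small probability. This is a stronger form of the conclusion of \cite[Lemma 7.1]{HRS14} for Gaussians. For small $\eps$ the pinching is also better than the Gaussian value in Example~\ref{ex:gauss}. The chain is slow because the distribution of the energy $h$ has two distant peaks, and motion along a geodesic does not change $h$.

\begin{rem}
The curvature stays positive between refreshments as well. Consider exact HMC with integration time $t_1$, started from $\pi$. Since $|\nabla U|\le2/\sigma$, the quantity $|p|/\sqrt d$ is $(2/\sigma)$-Lipschitz in time along each trajectory. At any fixed time, $p$ is standard Gaussian. Apply (\ref{eq:chi}) on a grid of times whose mesh does not depend on $d$. With probability $1-O((1+t_1)Te^{-c'd})$, for some $c'>0$, the level stays in $[1-\eps,1+\eps]$ throughout the first $T$ trajectories. On this event, (ii) and (iii) apply at every instant of the run.
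\end{rem}

\begin{rem}
Proposition~\ref{prop:tails} forces the polynomial tails of this example, but they are not the cause of the slow mixing. Given $\ell\ge2$, add $\zeta|x|^2/2$ to (\ref{eq:U}), with $\zeta>0$ small in terms of $\eps$ and $\ell$. The tails are now Gaussian. On the ball $|x|\le\ell$, the hypotheses of Lemma~\ref{lem:perturb} still hold and $S_0$ increases, so (ii) and (iii) hold there. The new term adds $\zeta\rho^2$ to $\dot G$, which is negligible for $t\le4$ and only improves our lower bounds on $\dot G$. So Lemma~\ref{lem:barrier} remains true, and (iv) and (v) follow as before. The complement of the ball has probability at most $\ell^{-\nu d/4}$.
\end{rem}

\subsection{$t$ Distribution With a Hidden Mode}
If positive curvature is needed only on a bounded range of levels, the slope of a radial potential is allowed to decrease slowly. This lets us hide almost all of the mass in a small ball.

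A \emph{query} at a point returns the value and all derivatives there of the unnormalized potential $d\,U(q/\sqrt d)$. An algorithm may be randomized and adaptive. It knows the family of possible targets, and learns about the actual target only through queries.

\begin{thm} \label{thm:query}
For every $\eps\in(0,1/4]$ and every integer $N\ge2$ there is a constant $L$ such that, for each $d\ge3$, there is a family of $N^d$ targets with the following properties.
\begin{enumerate}[(i)]
\item Each target has $\|\nabla^2V\|\le L$, and $\Sec_\theta(q,E)>0$ for all $q$, all $E$ and all $\theta\in[1/2+\eps,1/\eps]$.
\item For any algorithm that makes at most $T$ queries and outputs a point, there is a target in the family whose total variation distance from the law of the output is at least $1-(T+2)N^{-d}$.
\end{enumerate}
\end{thm}

\begin{proof}
All the parameters below are independent of $d$. Put $\tau_1=1/(1/2+\eps)<2$, and choose $\nu\in(0,1)$ with $\tau_1(1+\nu)^2\le2$. We start from
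\[
W(x)=\frac{1+\nu}2\log(1+|x|^2).
\]
Its slope satisfies $0<m<1+\nu$ and $\dot m>0$. So for $0\le\tau\le\tau_1$ and $x\ne0$, (\ref{eq:radial}) gives
\[
|x|^2S_\tau[W]=m(2-\tau m)(1-\xi)+(\dot m+2\tau m^2)\xi>0.
\]
At the origin $\nabla W=0$ and $\nabla^2W=(1+\nu)\Id$. Thus $S_\tau[W]>0$ there too, and we can choose $r_0\in(0,1/2]$ such that
\begin{equation} \label{eq:room}
\Tr_E\nabla^2W-\frac4\nu|\nabla W|^2\ge1\qquad\text{for }|x|\le2r_0\text{ and all }E.
\end{equation}
Let $r=r_0/(2N)$. By comparing volumes, a maximal $2r$-separated subset of the ball of radius $r_0$ has at least $N^d$ points. We keep $N^d$ of them. The open balls $D_a$ of radius $r$ around these points $a$ are disjoint, and (\ref{eq:room}) holds on each.

\emph{The well.} Let $\psi_1\ge0$ be a smooth bump supported in $(\log r-1,\log r)$, with $\psi_1(s)\le e^{2s}/2$ and with integral $m_0\in(0,1)$. Let $\psi_2\ge0$ be a smooth function with compact support in $(-\infty,\log r-1)$, with $\psi_2\le\eps m_0^2/2$ and with integral $1+\nu-m_0$. Then $\overline m(s)=\int_s^\infty(\psi_1+\psi_2)$ vanishes for $s\ge\log r$, equals $1+\nu$ for $s\le\log r_1$ with some $r_1\in(0,r)$, and satisfies
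\[
\dot{\overline m}\ge-\tfrac12\big(\eps\overline m^2+e^{2s}\big).
\]
For $0<\sigma\le r_1$, define
\[
m(s)=\overline m(s)\,\frac{e^{2s}}{\sigma^2+e^{2s}},\qquad\varphi(x)=-\int_{\log|x|}^\infty m(s)\,ds.
\]
The fraction is increasing in $s$, and it lies in $[1/2,1]$ wherever $\dot{\overline m}\ne0$. Hence
\begin{equation} \label{eq:slope}
0\le m\le1+\nu,\qquad\dot m\ge-\eps m^2-\tfrac12e^{2s}.
\end{equation}
The function $\varphi$ vanishes for $|x|\ge r$. For $|x|\le r_1$, it equals a nonpositive constant plus $\frac{1+\nu}2\log\frac{\sigma^2+|x|^2}{\sigma^2+r_1^2}$, so it is smooth. Our targets $\pi_a$ are given by
\[
U_a(x)=W(x)+\varphi(x-a).
\]
Once $\sigma$ is fixed, their Hessians are bounded independently of $d$ and $a$.

\emph{The curvature.} Outside $D_a$ we have $S_\tau[U_a]=S_\tau[W]>0$. Inside, we use the inequality
\[
2|(u+v)^E|^2-|(u+v)^\perp|^2\ge|v^E|^2-(1+\nu)|v^\perp|^2-\frac2\nu|u|^2
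\]
with $u=\nabla W(x)$ and $v=\nabla\varphi(x-a)$. Let $\rho=|x-a|=e^s$ and $\xi=|(x-a)^E|^2/\rho^2$. For $\eps\le\tau\le\tau_1$, equations (\ref{eq:radial}), (\ref{eq:room}) and (\ref{eq:slope}) give
\[
S_\tau[U_a]\ge1+\frac{m\big(2-\tau(1+\nu)m\big)(1-\xi)+(\dot m+\tau m^2)\xi}{\rho^2}\ge\frac12.
\]
By continuity this also holds at $x=a$, which proves (i).

\emph{The mass.} We measure volume in units of the volume of the unit ball. The integral of $e^{-dU_a}$ outside $D_a$ is at most $\int\min(1,|x|^{-(1+\nu)d})\,dx=1+1/\nu$. On the ball $|x-a|\le\sigma$, we have $W\le1$ and $e^{-\varphi(x-a)}\ge(r_1/(\sqrt2\sigma))^{1+\nu}$. So the integral over this ball is at least $(c_2\sigma^{-\nu})^d$, where $c_2=e^{-1}(r_1/\sqrt2)^{1+\nu}$. We choose $\sigma$ so small that $c_2\sigma^{-\nu}\ge N(1+1/\nu)$. Then $\pi_a(D_a)\ge1-N^{-d}$.

\emph{The queries.} Run the algorithm with all queries answered according to $W$. Its queries and its output together meet at most $T+1$ of the balls. So some $D_a$ is met with probability at most $(T+1)N^{-d}$. Whenever $D_a$ is not met, the run on $U_a$ with the same random choices is identical. Thus on the target $\pi_a$, the output lies in $D_a$ with probability at most $(T+1)N^{-d}$. This proves (ii).
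\end{proof}

Since $N$ is arbitrary, positive curvature on this range of levels gives no bound on the cost of sampling even in a fixed dimension, unless some further control, such as a bound on the Hessian, is assumed.

\section{Conclusions and Open Problems} \label{sec:conclusion}

In high dimensions and at the typical level, a Jacobi metric can be everywhere positively curved and almost $1/2$-pinched, but no better. This much is compatible with exponentially slow convergence of HMC. A convergence diagnostic therefore needs information beyond the sign and pinching of the sectional curvature. We leave several questions open.

\begin{itemize}
\item The slow variable in Theorem~\ref{thm:main} is the energy. Do properties (ii) and (iii) imply rapid mixing from a warm start if we also assume that $V(q)$ is concentrated on the scale $\sqrt d$? A positive answer would support combining the curvature diagnostic with the energy diagnostic of \cite{Bet16}.
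\item The hidden mode in Theorem~\ref{thm:query} uses the upper bound on $\theta$. Is there an exponential query lower bound for targets with bounded Hessian that are positively curved at all levels $\theta\ge1/2+\eps$?
\item Theorem~\ref{thm:pinch} requires $d$ to be large. Is $\theta-1/2$ the optimal pinching, for $1/2<\theta<3/2$, in every dimension $d\ge3$?
\end{itemize}

\begin{thebibliography}{BMNW22}

\bibitem[BE85]{BE85} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math.\ 1123, pages 177--206. Springer, 1985.

\bibitem[BMNW22]{BMNW22} A.~S. Bandeira, A.~Maillard, R.~Nickl, and S.~Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001, 2022.

\bibitem[Bet16]{Bet16} M.~Betancourt. Diagnosing suboptimal cotangent disintegrations in Hamiltonian Monte Carlo. arXiv:1604.00695, 2016.

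\bibitem[BD00]{BD00} R.~Bhatia and C.~Davis. A better bound on the variance. \emph{Amer. Math. Monthly}, 107:353--357, 2000.

\bibitem[BEZ18]{BEZ18} N.~Bou-Rabee, A.~Eberle, and R.~Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. arXiv:1805.00452, 2018.

\bibitem[CPS94]{CPS94} S.~Caracciolo, A.~Pelissetto, and A.~D. Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. \emph{Phys. Rev. Lett.}, 72:179--182, 1994.

\bibitem[CV19]{CV19} Z.~Chen and S.~S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. arXiv:1905.02313, 2019.

\bibitem[HZ25]{HZ25} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.

\bibitem[HRS14]{HRS14} S.~Holmes, S.~Rubinstein-Salzedo, and C.~Seiler. Curvature and concentration of Hamiltonian Monte Carlo in high dimensions. arXiv:1407.1114, 2014.

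\bibitem[JO10]{JO10} A.~Joulin and Y.~Ollivier. Curvature, concentration and error estimates for Markov chain Monte Carlo. \emph{Ann. Probab.}, 38:2418--2442, 2010.

\bibitem[LM00]{LM00} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.

\bibitem[MPS18]{MPS18} O.~Mangoubi, N.~S. Pillai, and A.~Smith. Does Hamiltonian Monte Carlo mix faster than a random walk on multimodal densities? arXiv:1808.03230, 2018.

\bibitem[MS16]{MS16} O.~Mangoubi and A.~Smith. Rapid mixing of geodesic walks on manifolds with positive curvature. arXiv:1609.02901, 2016.

\bibitem[MS17]{MS17} O.~Mangoubi and A.~Smith. Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions. arXiv:1708.07114, 2017.

\bibitem[Oll09]{Oll09} Y.~Ollivier. Ricci curvature of Markov chains on metric spaces. \emph{J. Funct. Anal.}, 256:810--864, 2009.

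\bibitem[Pin75]{Pin75} Ong Chong Pin. Curvature and mechanics. \emph{Adv. Math.}, 15:269--311, 1975.

\bibitem[RDSS22]{RDSS22} J.~Robnik, G.~B. De~Luca, E.~Silverstein, and U.~Seljak. Microcanonical Hamiltonian Monte Carlo. arXiv:2212.08549, 2022.

\bibitem[SRH14]{SRH14} C.~Seiler, S.~Rubinstein-Salzedo, and S.~Holmes. Positive curvature and Hamiltonian Monte Carlo. In \emph{Advances in Neural Information Processing Systems 27}, pages 586--594, 2014.

\end{thebibliography}

\end{document}
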